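\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks]{hyperref}

\declaretheorem[numberwithin=section]{theorem}
\declaretheorem[sibling=theorem]{lemma}
\declaretheorem[sibling=theorem]{proposition}
\declaretheorem[sibling=theorem,style=definition]{definition}

\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\Sum}{sum}

\title{A short proof that private counting queries\\ can be efficiently derandomized}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghentiyala \cite{Ghe25} showed that $d$ counting queries can be answered with differential privacy, in expected polynomial time, from very few random bits. We give a short, self-contained proof. For pure privacy, the mechanism is one rejection sampling loop that guesses a point on a shifted grid. It scores the guess by adding $j$ to its $j$th largest coordinate error and taking the maximum. The analysis consists of two elementary counting lemmas, and needs no noise distribution, entropy estimate or partition of space.

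The proof also gives more: $O(\log d)$ expected bits suffice for the optimal error $O(d/\eps)$. This removes a factor of $\log d$ from the efficient mechanism of \cite{GKKM26}. The theorem for approximate privacy follows by a short reduction. Its statement in \cite{Ghe25} omits an error term that is unavoidable for very small $\delta$. We prove it with that term restored, and hence prove the original statement wherever it is true.
\end{abstract}

\section{Introduction}
A differentially private mechanism \cite{DMNS06} publishes statistics about a dataset while hiding whether any one person belongs to it. Such a mechanism has to be randomized, and large deployments consume a great many random bits \cite{GL20}. It is therefore natural to ask how few bits will do.

The basic test case is that of $d$ counting queries. Each person holds a vector in $\{0,1\}^d$, and we want the sum of these vectors up to a small $\ell_\infty$ error. Canonne, Su and Vadhan \cite{CSV25} found that $O(\log d)$ expected bits are enough for error $\poly(d)/\eps$, by a mechanism that is not efficient. Ghentiyala \cite{Ghe25} obtained nearly the same tradeoff in expected polynomial time. That mechanism shifts and rounds the noisy counts, and draws noise only where the rounding leaves the answer in doubt. For pure privacy, its analysis passes through five mechanisms and uses exact samplers for the discrete Laplace distribution, for its tails and for the binomial distribution.

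Two later papers give other routes. Kalinin and Pagh \cite{KP26} round continuous noise to a randomly shifted grid, bound the entropy of the result, and sample it by inverting its distribution function. Ghentiyala, Kamath, Kumar and Manurangsi \cite{GKKM26} run the exponential mechanism on the cells of a ``multi-scale secluded partition'' of $\mathbb{R}^d$, and obtain error $O(d/\eps)$ from $O(\log d)$ bits. To make this efficient, they construct an explicit partition, bound the number of cells that meet a ball, and develop procedures to enumerate and sample those cells. The error then grows to $O(d\log d/\eps)$, and they leave the gap open.

Our proof avoids all of these components. The mechanism tosses fair coins to name a candidate answer, and at most one biased coin to decide whether to keep it. Its random bits can be counted directly from the pseudocode.

\subsection{Our results}
We treat pure privacy first, because the approximate case is deduced from it. Below, $n$ is the size of the dataset and $R(\M)$ is the expected number of random bits used by $\M$. Section~\ref{sec:prelims} has the definitions. Logarithms in asymptotic bounds are understood to be at least $1$, and $\log\frac1\eps$ in a running time means $|\log\eps|$.

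\subsubsection{Pure differential privacy}
Here is the theorem we set out to reprove, followed by ours.

\begin{theorem}[{\cite[Theorem 4.1]{Ghe25}}]\label{thm:oldpure}
For all $d,s\in\mathbb{N}$ and $\eps>0$, some $\eps$-DP mechanism $\M$ with expected running time $\poly(n,d,\log s,\log\frac1\eps)$ is $(\alpha,\beta)$-accurate, where
\[
R(\M)=O\Big(\frac ds\polylog\frac d\eps+\log s\Big),\qquad
\alpha=O\Big(\frac{d\log(d/\beta)}{\eps}+\frac{s\ln s\cdot d\ln(d/\eps)}{\eps}\Big).
\]
\end{theorem}

\begin{restatable}{theorem}{PureThm}\label{thm:pure}
For all $d\in\mathbb{N}$ and $\eps>0$, some $\eps$-DP mechanism $\M$ with expected running time $\poly(n,d,\log\frac1\eps)$ is $(\alpha,\beta)$-accurate for every $\beta\in(0,1]$, where
\[
R(\M)=O(\log d),\qquad \alpha=O\Big(\frac{d+\log(1/\beta)}{\eps}\Big).
\]
\end{restatable}

Since $\ln d=\ln(d/s)+\ln s\le d/s+\ln s$, this one mechanism proves Theorem~\ref{thm:oldpure} for every $s$. The error $O(d/\eps)$ is optimal even with unlimited randomness \cite{HT10,SU16}, and $\Omega(\log d)$ bits are needed when $\eps\le1/d$ \cite{CSV25}.

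\subsubsection{Approximate differential privacy}
Theorem 3.1 of \cite{Ghe25} concerns $\delta\le e^{-\eps/2}$. It asserts the existence of an $(\alpha,0)$-accurate, $(\eps,\delta)$-DP mechanism with the running time of Theorem~\ref{thm:approx} below and with
\begin{equation}\label{eq:old}
R(\M)=O\Big(\frac ds\Big(\polylog\frac d\eps+\polylog\log\frac1\delta\Big)+\log s\Big),\qquad
\alpha=O\Big(\frac{s\sqrt{d\ln d\cdot\ln(1/\delta)}}{\eps}\Big).
\end{equation}
This needs a correction when $\delta$ is very small. Define
\[
\tau(\eps,\delta)=\frac1\eps\ln\Big(1+\frac{e^\eps-1}{\delta}\Big),
\qquad\text{so that}\qquad 1\le\tau(\eps,\delta)\le1+\frac{\ln(1/\delta)}{\eps}.
\]
Every $(\alpha,0)$-accurate, $(\eps,\delta)$-DP mechanism has $\alpha\ge\tau(\eps,\delta)/4$ (Proposition~\ref{prop:lower}). This contradicts \eqref{eq:old} for $d=2$, $s=\eps=1$ and $\delta\to0$.\footnote{The last display in the proof of \cite[Lemma 3.7]{Ghe25} drops a factor $\sqrt{\ln(1/\gamma)}$, where $\gamma<\delta$. That argument gives $\alpha=O(s\sqrt{d\ln d}\,\ln(1/\delta)/\eps)$, which Theorem~\ref{thm:approx} also implies.} We show that nothing else is missing.

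\begin{restatable}{theorem}{ApproxThm}\label{thm:approx}
For all $d,s\in\mathbb{N}$, $\eps>0$ and $0<\delta\le e^{-\eps/2}$, some $(\eps,\delta)$-DP mechanism $\M$ with expected running time $\poly(n,d,\log s,\log\frac1\eps,\log\log\frac1\delta)$ is $(\alpha,0)$-accurate, where
\[
R(\M)=O\Big(\frac d{s^2}+\log d\Big),\qquad
\alpha=O\Big(\frac{s\sqrt{d\log d\cdot\log(1/\delta)}}{\eps}+\tau(\eps,\delta)\Big).
\]
\end{restatable}

The randomness bound implies the one in \eqref{eq:old}, again because $\ln d\le d/s+\ln s$. The term $\tau$ is absorbed by the first term whenever $\ln(1/\delta)\le s^2d\ln d$. More generally, if any private mechanism attains the error in \eqref{eq:old} on some range of parameters, then $\tau$ is absorbed on that range, by Proposition~\ref{prop:lower}. So Theorem~\ref{thm:approx} proves \eqref{eq:old} on every range where it is true.

\subsection{Technique}
Rescale the vector of counts to a vector $u$ that one person can move by only $O(\eps)$. Take a grid of side $2h=\Theta(d)$, and shift it along the diagonal in $\Theta(d)$ evenly spaced ways. We will choose a point from these grids by the exponential mechanism \cite{MT07}.

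The obvious score is the $\ell_\infty$ distance to $u$, but it can waste randomness. If half of the coordinates of $u$ fall midway between the lines of one grid, then that grid has $2^{d/2}$ nearest points, and choosing among them takes $\Omega(d)$ bits. However, each of those points has many coordinates with error $h$. We therefore charge a point for having \emph{many} large errors. If its errors are $e_1\ge\dots\ge e_d$, its cost is the amount by which $\max_j(e_j+j)$ exceeds $h$.

This cost is no more sensitive than the $\ell_\infty$ distance, and it has two further properties. Each grid has at most $4^r$ points of cost at most $r$, so $2r$ bits are enough to name one. And at least half of the grids have a point of cost zero. Thus we can guess a grid, a value of $r$ and a name, and expect to succeed after a constant number of guesses.

For approximate privacy we run this mechanism on blocks of coordinates. We then repeat it until its error passes a randomized test, which bounds the error with probability one.

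Several ingredients come from earlier work. The common shift is the device of \cite{Ghe25}, and goes back to \cite{SZ99,HK18}. The idea of running the exponential mechanism on a sparse set, with few candidates at each distance, is from \cite{GKKM26}, which is the closest work to ours. Their Lemma 3.5 is a one-sided relative of our Lemma~\ref{lem:park}, for a single shift. Our proof of that lemma adapts Pollak's circular parking argument (see \cite{FR74}). Repeating a mechanism until a private test passes is due to Liu and Talwar \cite{LT19}, and the shape of our test comes from the truncated Laplace distribution \cite{GDGK20}. To our knowledge, the cost function and the sampler built on it are new.

\section{Preliminaries}\label{sec:prelims}
We write $U[S]$ for the uniform distribution on a finite set $S$. The mechanisms we construct have countable range.

\subsection{Differential privacy}
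A dataset $x$ is a finite list of vectors in $\{0,1\}^d$, and $\Sum(x)$ is their sum. Two datasets are \emph{neighbors} if they differ by one insertion or deletion. For neighbors $x,x'$ we have $\|\Sum(x)-\Sum(x')\|_\infty\le1$.

\begin{definition}
Let $\M$ be a randomized map from datasets to $\mathbb{R}^d$. It is \emph{$(\eps,\delta)$-DP} if $\Pr[\M(x)\in S]\le e^\eps\Pr[\M(x')\in S]+\delta$ for all neighbors $x,x'$ and measurable $S$. It is \emph{$\eps$-DP} if this holds with $\delta=0$. It is \emph{$(\alpha,\beta)$-accurate} if $\Pr[\|\M(x)-\Sum(x)\|_\infty>\alpha]\le\beta$ for all $x$.
\end{definition}

Applying the privacy condition to the sets $\{f>t\}$ and integrating over $t\in[0,1]$ gives
\begin{equation}\label{eq:post}
\E f(\M(x))\le e^\eps\,\E f(\M(x'))+\delta\qquad\text{for measurable }f:\mathbb{R}^d\to[0,1].
\end{equation}
The next standard fact is needed only for approximate privacy.

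\begin{lemma}[Advanced composition \cite{DRV10,BS16}]\label{lem:comp}
Run $\eps_1$-DP mechanisms $\M_1,\dots,\M_k$ with independent coins. For every $L>0$, the joint output is $(\eps',e^{-L})$-DP, where $\eps'=k\eps_1^2/2+\eps_1\sqrt{2kL}$.
\end{lemma}
\begin{proof}
Draw $y_i\sim\M_i(x)$ and let $Z_i=\ln(\Pr[\M_i(x)=y_i]/\Pr[\M_i(x')=y_i])\in[-\eps_1,\eps_1]$. Hoeffding's lemma gives $1=\E e^{-Z_i}\le e^{-\E Z_i+\eps_1^2/2}$, so $\E Z_i\le\eps_1^2/2$. By Hoeffding's inequality \cite{Hoe63}, $\sum_iZ_i>\eps'$ with probability at most $e^{-L}$. Every other output is at most $e^{\eps'}$ times as likely on $x$ as on $x'$.
\end{proof}

\subsection{Randomness complexity and sampling}
Mechanisms have access to fair random bits only. As in \cite{CSV25}, $R(\M)$ is the supremum over $x$ of the expected number of bits that $\M(x)$ reads. We use two folklore facts about sampling (see \cite{KY76} for the second).

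\begin{lemma}\label{lem:repeat}
Repeat a round with fresh coins until it succeeds, and let $p>0$ be its success probability. The last round is distributed as one round conditioned on success. The expected time and number of bits are $1/p$ times those of one round.
\end{lemma}
\begin{proof}
Round $i$ is reached with probability $(1-p)^{i-1}$, independently of its own coins. Sum over $i$.
\end{proof}

\begin{lemma}\label{lem:coin}
Suppose $p\in[0,1]$ can be approximated to within $2^{-t}$ in time $\poly(K,t)$. Then a coin of bias exactly $p$ can be tossed in expected time $\poly(K)$, with at most $5$ bits in expectation.
\end{lemma}
\begin{proof}
Reveal the binary digits of a uniform $V\in[0,1]$ until it is clear whether $V<p$. After $t$ digits we know both numbers to within $2^{-t}$. This settles the question unless $|V-p|\le4\cdot2^{-t}$, which has probability at most $2^{3-t}$. Sum over $t$.
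\end{proof}

This applies to $e^{-a}$ and $8^{-a}$ for a rational $a\ge0$ of bit length $K$. To keep the other arithmetic exact, we round $\eps$ down to a power of two. This changes our bounds only by constant factors.

\section{Pure differential privacy}\label{sec:pure}
We restate the theorem, describe the mechanism, and then verify each guarantee.
\PureThm*
\begin{proof}
The mechanism is Algorithm~\ref{alg:pure}. See Lemmas~\ref{lem:pureprivacy}, \ref{lem:purecomplexity} and~\ref{lem:pureaccuracy}.
\end{proof}

\subsection{The algorithm}
Let $q$ be the power of two with $2d\le q<4d$, and let $h=2q$. The \emph{shifts} are the $q$ elements of $\Omega=\{0,4,8,\dots,2h-4\}$. Each shift $\omega$ defines a grid $G_\omega=(\omega+2h\mathbb{Z})^d$. These grids are disjoint, and we call their union $G$.

Put $u=\frac\eps6\Sum(x)$. Given $y\in G$, sort the errors $|y_i-u_i|$ as $e_1\ge\dots\ge e_d$ and define
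\[
\cost(y)=\max\Big\{0,\ \max_{1\le j\le d}(e_j+j-h)\Big\}.
\]
For an integer $r\ge1$, define the box $B(\omega,r)=\{z\in G_\omega:\|z-u\|_\infty\le h+r\}$.

\begin{algorithm}[ht]
\caption{The pure mechanism}\label{alg:pure}
\begin{algorithmic}
\Require a dataset $x$ and $\eps>0$
\Loop
\State $\omega\sim U[\Omega]$
\State $r\gets$ the number of fair coin tosses up to and including the first head
\State $\ell\sim U[\{1,\dots,4^r\}]$
\If{$B(\omega,r)$ has a lexicographically $\ell$th point $y$, and $r-1\le\cost(y)<r$}
\State with probability $8^{\,r-1-\cost(y)}$, \Return $\frac6\eps\,y$
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

The analysis rests on the following two lemmas.

\begin{lemma}\label{lem:few}
If $y\in G_\omega$ and $\cost(y)\le r$, then $y\in B(\omega,r)$ and $|B(\omega,r)|\le4^r$.
\end{lemma}
\begin{proof}
We have $e_j+j\le h+r$ for every $j$. Taking $j=1$ shows that $y$ lies in the box. The box is a product set in which each coordinate takes at most $2+r/h$ values. If $r\ge h$, this is at most $4^{r/h}\le4^{r/d}$, and we are done.

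If $r<h$, each coordinate takes one or two values. When coordinate $i$ has a value $z_i\ne y_i$,
\[
|y_i-u_i|\ge|y_i-z_i|-|z_i-u_i|\ge2h-(h+r)=h-r.
\]
So if $j\ge1$ coordinates take two values, then $e_j\ge h-r$, and $j\le h+r-e_j\le2r$.
\end{proof}

\begin{lemma}\label{lem:park}
For at least half of the shifts $\omega$, the grid $G_\omega$ has a point of cost $0$.
\end{lemma}
\begin{proof}
Regard the shifts as $q$ parking spots, spaced $4$ apart on the circle $\mathbb{R}/2h\mathbb{Z}$. For $i=1,\dots,d$ in turn, a car appears at $u_i+h$ and parks in a nearest free spot. At least $q-d\ge q/2$ spots stay free. Let $\omega$ be one of them, and form $y\in G_\omega$ by rounding each $u_i$ to a nearest element of $\omega+2h\mathbb{Z}$. Since $u_i+h$ is antipodal to $u_i$, car $i$ appears at distance $h-|y_i-u_i|$ from $\omega$.

Fix $j$ and put $t=h-e_j$. At least $j$ cars appear within distance $t$ of $\omega$. Each could have taken $\omega$, so it drives at most $t$ and parks within $2t$ of $\omega$. Apart from $\omega$, there are at most $2\lfloor2t/4\rfloor\le t$ spots that close. Hence $j\le t$, which says that $e_j+j\le h$.
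\end{proof}

\begin{lemma}\label{lem:dist}
Each round of Algorithm~\ref{alg:pure} succeeds with probability at least $1/16$. For $y\in G$, the algorithm outputs $\frac6\eps y$ with probability proportional to $8^{-\cost(y)}$.
\end{lemma}
\begin{proof}
To return $\frac6\eps y$, a round must draw the shift of $y$, the value $r=\lfloor\cost(y)\rfloor+1$, and the position $\ell$ of $y$ in $B(\omega,r)$. By Lemma~\ref{lem:few}, this position exists and is at most $4^r$. So the round returns $\frac6\eps y$ with probability
\[
\frac1q\cdot2^{-r}\cdot4^{-r}\cdot8^{\,r-1-\cost(y)}=\frac{8^{-\cost(y)}}{8q}.
\]
By Lemma~\ref{lem:park}, the points of cost $0$ alone contribute at least $\frac q2\cdot\frac1{8q}=\frac1{16}$. Now apply Lemma~\ref{lem:repeat}.
\end{proof}

\subsection{Privacy}
\begin{lemma}\label{lem:pureprivacy}
Algorithm~\ref{alg:pure} is $\eps$-DP.
\end{lemma}
\begin{proof}
Passing to a neighbor moves each $|y_i-u_i|$ by at most $\eps/6$. The same then holds for each $e_j$, and so for $\cost(y)$. Each weight $8^{-\cost(y)}$, and the sum of the weights, thus changes by a factor of at most $8^{\eps/6}$. By Lemma~\ref{lem:dist}, each output probability changes by a factor of at most $8^{\eps/3}=2^\eps\le e^\eps$.
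\end{proof}

\subsection{Time and randomness complexity}
\begin{lemma}\label{lem:purecomplexity}
In expectation, Algorithm~\ref{alg:pure} uses $O(\log d)$ bits and $\poly(n,d,\log\frac1\eps)$ time.
\end{lemma}
\begin{proof}
A round spends $\log_2q$ bits on $\omega$, then $r$ bits on $r$, then $2r$ bits on $\ell$. The last coin takes at most $5$ more in expectation (Lemma~\ref{lem:coin}). Since $\E r=2$, the expected total is at most $\log_2q+11$.

The box is a product of $d$ arithmetic progressions, so its $\ell$th point is found by writing $\ell-1$ in mixed radix. The cost is found by sorting. Given $r$, a round therefore takes expected time $\poly(n,d,\log\frac1\eps,r)$, and all moments of $r$ are finite. Lemmas~\ref{lem:repeat} and~\ref{lem:dist} multiply both bounds by at most $16$.
\end{proof}

\subsection{Accuracy}
\begin{lemma}\label{lem:pureaccuracy}
Algorithm~\ref{alg:pure} is $(\alpha,\beta)$-accurate for $\alpha=\frac6\eps\big(8d+\lceil\log_2(16/\beta)\rceil\big)$.
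\end{lemma}
\begin{proof}
The point chosen in the last round lies in $B(\omega,r)$, so the error is at most $\frac6\eps(h+r)$, and $h<8d$. Let $t=\lceil\log_2(16/\beta)\rceil$. One round has $r>t$ with probability $2^{-t}$. Conditioning on success raises this to at most $16\cdot2^{-t}\le\beta$.
\end{proof}

\section{Approximate differential privacy}\label{sec:approx}
We now deduce the second theorem from the first.
\ApproxThm*
\begin{proof}
The mechanism is Algorithm~\ref{alg:approx}. See Lemmas~\ref{lem:approxprivacy}, \ref{lem:approxcomplexity} and~\ref{lem:approxaccuracy}.
\end{proof}

\subsection{The algorithm}
Set $\eps_0=\eps/4$, $\delta_0=\delta e^{-\eps}/8$ and $L=\ln(1/\delta_0)$. Then $L\ge\eps$, and $L=O(\log\frac1\delta)$ because $\delta\le e^{-\eps/2}$. Let
\[
b=\min\{d,\ s^2\lceil\log_22d\rceil\},\qquad k=\lceil d/b\rceil\le2d/b,\qquad\eps_1=\frac{\eps_0}{2\sqrt{kL}}.
\]
Split the coordinates into $k$ blocks of size at most $b$. Let $\M_0$ run the mechanism of Theorem~\ref{thm:pure} independently on each block, with parameter $\eps_1$.

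\begin{lemma}\label{lem:blocks}
The mechanism $\M_0$ is $(\eps_0,\delta_0)$-DP and has $R(\M_0)=O(d/s^2+\log d)$. It is $(\alpha_0,\frac12)$-accurate for an integer $\alpha_0=O\big(1+s\sqrt{d\log d\cdot\log(1/\delta)}/\eps\big)$.
\end{lemma}
\begin{proof}
Privacy follows from Lemma~\ref{lem:comp}, since $\eps'=\eps_0^2/(8L)+\eps_0/\sqrt2\le\eps_0$. The expected number of bits is $O(k\log d)=O(\frac db\log d)=O(d/s^2+\log d)$. For accuracy, take $\beta=1/(2k)$ in each block and note that $\log_22k\le\log_22d\le b$. With probability at least $\frac12$, every block then has error $O(b/\eps_1)=O(\sqrt{bdL}/\eps)$.
\end{proof}

It remains to remove the failure probability. Let $T=\lceil\tau(\eps_0,\delta_0)\rceil$. For $y\in\mathbb{R}^d$, let $z_x(y)$ be the number $\alpha_0+T-\|y-\Sum(x)\|_\infty$ clipped to the interval $[0,T]$, and put
\[
w_x(y)=\frac{e^{\eps_0z_x(y)}-1}{e^{\eps_0T}-1}\in[0,1].
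\]

\begin{algorithm}[ht]
\caption{The approximate mechanism}\label{alg:approx}
\begin{algorithmic}
\Require a dataset $x$ and the parameters above
\Loop
\State $y\sim\M_0(x)$
\State with probability $w_x(y)$, \Return $y$
\EndLoop
\end{algorithmic}
\end{algorithm}

We have $w_x(y)=1$ when the error of $y$ is at most $\alpha_0$. So each round succeeds with probability $p_x\ge\frac12$.

\subsection{Privacy}
\begin{lemma}\label{lem:approxprivacy}
Algorithm~\ref{alg:approx} is $(\eps,\delta)$-DP.
\end{lemma}
\begin{proof}
Let $x,x'$ be neighbors. Then $z_x\le z_{x'}+1$ pointwise, so the choice of $T$ gives
\[
w_x\le e^{\eps_0}w_{x'}+\frac{e^{\eps_0}-1}{e^{\eps_0T}-1}\le e^{\eps_0}w_{x'}+\delta_0.
\]
Let $\mu_x(S)$ be the probability that one round on input $x$ returns a point of $S$, and put $a=e^{2\eps_0}$. The last display and \eqref{eq:post}, applied to $\M_0$ with $f=w_{x'}\mathbf{1}_S$, give
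\[
\mu_x(S)\le e^{\eps_0}\big(e^{\eps_0}\mu_{x'}(S)+\delta_0\big)+\delta_0\le a\big(\mu_{x'}(S)+2\delta_0\big).
\]
Exchanging $x,x'$ and taking $S=\mathbb{R}^d$ gives $p_{x'}\le a(p_x+2\delta_0)$. Let $P=\mu_x(S)/p_x$ and $P'=\mu_{x'}(S)/p_{x'}$ be the probabilities that the algorithm's output lies in $S$. Since $P'\le1\le a$,
\[
Pp_x\le a(P'p_{x'}+2\delta_0)\le a^2P'p_x+4a^2\delta_0.
\]
Dividing by $p_x\ge\frac12$ yields $P\le a^2P'+8a^2\delta_0=e^\eps P'+\delta$.
\end{proof}

\subsection{Time and randomness complexity}
\begin{lemma}\label{lem:approxcomplexity}
In expectation, Algorithm~\ref{alg:approx} uses $O(d/s^2+\log d)$ bits and runs within the time stated in Theorem~\ref{thm:approx}.
\end{lemma}
\begin{proof}
There are at most two rounds in expectation, and each consists of a call to $\M_0$ and one coin. The numbers $\alpha_0$, $T$, $z_x(y)$ and $\eps_1$ (once rounded) have bit length $O(\log d+\log\frac1\eps+\log\log\frac1\delta)$. Writing
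\[
w_x(y)=\frac{e^{-\eps_0(T-z_x(y))}-e^{-\eps_0T}}{1-e^{-\eps_0T}},
\]
where the denominator is at least $1-e^{-\eps_0}$, shows that Lemma~\ref{lem:coin} applies to the coin. The bounds now follow from Theorem~\ref{thm:pure} and Lemmas~\ref{lem:repeat} and~\ref{lem:blocks}.
\end{proof}

\subsection{Accuracy}
\begin{lemma}\label{lem:approxaccuracy}
Algorithm~\ref{alg:approx} is $(\alpha_0+13\tau,0)$-accurate, where $\tau=\tau(\eps,\delta)\ge1$.
\end{lemma}
\begin{proof}
A point with error at least $\alpha_0+T$ has $w_x(y)=0$ and is never returned. To bound $T$, put $A=(e^\eps-1)/\delta$. By convexity $e^{\eps_0}-1\le(e^\eps-1)/4$, so
\[
\tau(\eps_0,\delta_0)\le\frac4\eps\ln(1+2e^\eps A)\le\frac4\eps\ln\big(e^\eps(1+A)^2\big)=4+8\tau.
\]
Hence $T\le5+8\tau\le13\tau$.
\end{proof}

\appendix
\section{The term $\tau(\eps,\delta)$ is necessary}
This is the usual group privacy argument. It is not used in the proofs of Theorems~\ref{thm:pure} and~\ref{thm:approx}.

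\begin{proposition}\label{prop:lower}
If $0<\delta<1$ and $\M$ is $(\eps,\delta)$-DP and $(\alpha,0)$-accurate, then $\alpha\ge\tau(\eps,\delta)/4$.
\end{proposition}
\begin{proof}
Let $p_j$ be the probability that the first output coordinate exceeds $\alpha$ when the dataset consists of $j$ all-ones vectors. Accuracy gives $p_0=0$ and $p_m=1$ for $m=\lfloor2\alpha\rfloor+1$. Privacy gives $p_{j+1}\le e^\eps p_j+\delta$. Therefore $1\le\delta(e^{m\eps}-1)/(e^\eps-1)$, which means $m\ge\tau(\eps,\delta)>1$. As $m\ge2$, we get $2\alpha\ge m-1\ge m/2\ge\tau(\eps,\delta)/2$.
\end{proof}

\end{document}
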